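\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\JRR}{J_{\mathrm{RR}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Can Round Robin Be Improved? \\ A Cut Criterion and a Sharp Hardness Threshold \\ for Cyclic Age of Information Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a generate-at-will status update system with $N$ sources of heterogeneous weights and random service times, and ask when some cyclic transmission pattern has a lower weighted age of information (AoI) than round robin (RR). Gamgam, Akar and Ulukus settled the case $N=2$. We derive a criterion for general $N$ that is tested by one minimum cut. It is exact whenever the ratios of weight to mean service time satisfy the triangle inequality, in particular when they lie within a factor of $2$. It is also exact for all weights if the service times have common first two moments, or if no source has a second-to-first moment ratio above one sixth of the mean RR round. In these cases, if RR can be improved, then an explicit pattern of size at most $N^2-1$ improves it, and this size is best possible for every $N$. We then show where this extension must stop. For any weights and means that violate the triangle inequality, the criterion fails for some variances. Moreover, for every fixed rational $\varepsilon>0$, deciding whether RR can be improved is NP-hard when the ratios lie within a factor of $2+\varepsilon$, with unrestricted variances and inputs in binary.
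\end{abstract}

\section{Introduction}
In many monitoring systems, a base station polls $N$ sensors one at a time, and each polled sensor returns a fresh sample after a random service time. Freshness is measured by the age of information (AoI), which is the time elapsed since the latest delivered sample of a source was taken. The design objective is the weighted sum of the mean ages, called the system AoI. A cyclic scheduler pursues it by repeating a fixed finite transmission pattern. The simplest one is round robin (RR), which polls every source once per round.

Gamgam, Akar and Ulukus \cite{gau} showed that the system AoI of a pattern depends on the service times only through their first two moments. They found the optimum pattern for two sources, and hence the two-source systems for which RR is optimum. For more sources they proposed the Insertion Search (IS) heuristic. It starts from RR, inserts one transmission at a time, and stops after $y$ consecutive insertions without improvement, or at a maximum size $K_{max}$.

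When such a search returns RR, we do not learn whether RR is optimum or the search stopped too early. A certificate of optimality must rule out patterns of every size. The usual lower bound, which pretends that all sources are served at perfectly regular intervals, provides one only on a parameter set of measure zero. In this paper we determine how far the two-source test of \cite{gau} extends. The answer depends on the \emph{densities} $z_n=w_n/s_n$, where $w_n$ is the weight and $s_n$ the mean service time of source-$n$. We say that the \emph{triangle condition} holds if no density exceeds the sum of the densities of two other sources.

This paper makes the following contributions:
\begin{itemize}
\item We expand the system AoI of any pattern exactly over pairs and triples of nested inter-service intervals. Under the triangle condition, this gives a lower bound which proves the optimality of RR whenever RR is optimum (Theorems~\ref{thm:lower} and \ref{thm:cut}).
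\item We obtain a necessary and sufficient condition for RR to be optimum, testable with $O(N^3)$ arithmetic operations, in three cases: the triangle condition holds; no source has a second-to-first moment ratio above one sixth of a mean round; or all sources have the same first two moments (Theorem~\ref{thm:cut}). In the last case, RR is optimum if and only if no group of sources has an average weight exceeding $\frac{N+1}{N-1}$ times that of the remaining sources.
\item When the condition fails, we construct a pattern of size at most $N^2-1$ that beats RR. Under the strict triangle condition, it is an optimum pattern just outside the region where RR is optimum, near any point at which exactly one constraint is tight (Theorem~\ref{thm:next}). For every $N$, there are systems with unit service times in which no pattern of size below $N^2-1$ beats RR, although RR is not optimum (Corollary~\ref{cor:size}).
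\item We prove that, for given weights and means, the criterion is exact for all variances if and only if the triangle condition holds (Theorems~\ref{thm:cut} and \ref{thm:sharp}). Deciding whether RR can be improved takes polynomial time for densities within a factor of $2$. It is NP-hard for a factor of $2+\varepsilon$, with unrestricted variances and inputs in binary (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:method} derives the expansion and the lower bound. Section~\ref{sec:region} proves the cut criterion, and Section~\ref{sec:limits} establishes its limits. Examples and conclusions follow in Sections~\ref{sec:examples} and \ref{sec:conclusions}.

\section{Related Work}\label{sec:related}
Exact optimality of RR-type scheduling for general $N$ is known under symmetry. In \cite{kadota}, the greedy policy is shown to deliver packets in RR order and to be optimum in symmetric networks. In \cite{bedewy}, maximum age first is shown to be optimum for equally weighted sources with a common service time distribution. For heterogeneous channels with retransmissions, \cite{jiang} proves that an RR policy is nearly optimum. The closest work is \cite{gau}, whose model and AoI formula we use. Its follow-up \cite{lua} allows packet errors, and gives a near-optimum two-source scheduler and scalable heuristics.

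The same objective appears in periodic maintenance and data broadcast. For unit slots, \cite{agh98} proves that a cyclic optimum exists, \cite{agh99} studies three machines, and \cite{barnoy} gives approximation algorithms based on the regular-interval bound. We claim no novelty for unit slots with $N\le3$. For non-uniform lengths, \cite{ks} gives approximation algorithms and proves that finding an optimum schedule is NP-hard. Our hardness result concerns the narrower question of whether RR itself is optimum. To our knowledge, neither the optimality region of RR for general $N$ nor the complexity of this question has been determined before.

Several of our tools have classical origins. Lemma~\ref{lem:expansion} is a weighted periodic analogue of the relation between squared rank differences and inversions of a permutation \cite{durbin}. Crossings of periodic sequences are also counted in the theory of juggling patterns \cite{juggling}. The pattern of Lemma~\ref{lem:pattern} merges two RR streams according to a regular sequence \cite{hajek}, and the reduction to a minimum cut is standard \cite{picard}.

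\section{System Model}\label{sec:model}
There are $N\ge2$ sources, with weights $w_n>0$ of unit sum. All service times are independent. Those of source-$n$ are identically distributed with mean $s_n>0$, variance $v_n\ge0$ and second moment $q_n=v_n+s_n^2$. A sample is taken when its transmission starts, there are no packet errors, and the server neither idles nor preempts. We write
\begin{align}
T=\sum_n s_n,\qquad V=\sum_n v_n,\qquad z_n=\frac{w_n}{s_n}.
\end{align}
For a set $A$ of sources, $s(A)=\sum_{n\in A}s_n$, and likewise for other per-source quantities. Also, $x^\pm=\max(\pm x,0)$.

A pattern $P=[P_0,\ldots,P_{K-1}]$ of size $K$ lists source-$n$ a total of $K_n\ge1$ times. Its mean duration is $\tau(P)=\sum_nK_ns_n$. We extend $P$ periodically to all integer positions. A \emph{span} of source-$n$ is a pair $i=(t,t')$ of consecutive positions of source-$n$, and its mean length is $g_i=\sum_{t<u\le t'}s_{P_u}$. The letters $i,j,k$ denote spans, and $w_i,s_i,z_i$ are the parameters of the source of span $i$. Spans and finite sets of spans are always counted per period, that is, modulo shifts by $K$ positions.

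By \cite[Sec.~IV]{gau}, the mean AoI of source-$n$ equals $s_n+\mathbb{E}[T_n^2]/(2\mathbb{E}[T_n])$, where $T_n$ is the random duration of a uniformly chosen span of source-$n$. The spans of each source tile a period, so the system AoI is
\begin{align}
J(P)=\sum_nw_ns_n+\frac{\sum_iw_ig_i^2+\sum_nK_nv_n}{2\tau(P)}.\label{eq:J}
\end{align}
All RR orders give the same value $\JRR=\sum_nw_ns_n+(T^2+V)/(2T)$. A pattern \emph{beats} RR if $J(P)<\JRR$. It is \emph{optimum} if it minimizes $J$ over the patterns of all sizes.

The triangle condition is
\begin{align}
z_n\le z_m+z_{m'}\quad\text{for all distinct }n,m,m'.\label{eq:triangle}
\end{align}
It is called strict if all these inequalities are strict. It is vacuous for $N=2$, and holds whenever $\max_nz_n\le2\min_nz_n$.

\section{Analytical Method}\label{sec:method}
We compare a pattern with RR through its \emph{excess}
\begin{align}
E(P)=2\tau(P)\,\big(J(P)-\JRR\big).
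\end{align}
Define the \emph{surplus} of source-$n$ by
\begin{align}
\beta_n=w_nT^2-s_nT-v_n+\frac{s_nV}{T}.\label{eq:beta}
\end{align}
The surpluses sum to zero.

\begin{lemma}\label{lem:excess}
For every pattern $P$,
\begin{align}
E(P)=D(P)-\sum_n\beta_nK_n,\label{eq:excess}
\end{align}
where $D(P)=\sum_iw_i(g_i-T)^2$. Moreover, for given weights and means, every vector $\beta$ with zero sum arises from some nonnegative variances.
\end{lemma}

\begin{proof}
The mean lengths of the $K_n$ spans of source-$n$ add up to $\tau=\tau(P)$. Hence $\sum_iw_ig_i^2=D(P)+2T\tau-T^2\sum_nw_nK_n$. Substituting this in
\begin{align*}
E(P)=\sum_iw_ig_i^2+\sum_nK_nv_n-\tau\Big(T+\frac VT\Big)
\end{align*}
gives \eqref{eq:excess}. For the second claim, take $v_n=w_nT^2-\beta_n+\lambda s_n$ with $\lambda=\max_n\beta_n/s_n$. Then $v_n\ge0$ and $V=T^2+\lambda T$, and \eqref{eq:beta} holds.
\end{proof}

We next express $D(P)$ combinatorially. A span $j=(u,u')$ is \emph{inside} a span $i=(t,t')$, written $j\prec i$, if $t<u<u'<t'$. Two spans \emph{cross} if one is inside the other. They then belong to different sources, and the source of the inner span overtakes that of the outer span. Let $X_{nm}$ be the number of crossings between source-$n$ and source-$m$.

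For a span $i=(t,t')$, let $1+x_{i,m}$ be the number of appearances of source-$m$ in positions $t+1,\ldots,t'$. If $x_{i,m}\ge0$, exactly $x_{i,m}$ spans of source-$m$ are inside $i$, and none contains $i$. If $x_{i,m}=-1$, exactly one contains $i$, and none is inside it. Therefore
\begin{align}
g_i-T=\sum_ms_mx_{i,m}=\sum_{j\prec i}s_j-\sum_{k\succ i}s_k.\label{eq:dev}
\end{align}
Summing over the spans $i$ of source-$n$, we also have
\begin{align}
\sum_ix_{i,m}=K_m-K_n,\qquad\sum_i|x_{i,m}|=X_{nm}.\label{eq:count}
\end{align}
In particular, $X_{nm}\ge|K_n-K_m|$.

Three spans form a \emph{chain} if $j\prec i\prec k$. Their sources are then distinct. Three spans form a \emph{fork} with apex $i$ if $i$ crosses both $j$ and $k$, while $j$ and $k$ do not cross. In a fork, $j$ and $k$ are both inside $i$ or both contain $i$, since $\prec$ is transitive. Finally, define the \emph{crossing cost}
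\begin{align}
\gamma_{nm}=w_ns_m^2+w_ms_n^2.
\end{align}

\begin{lemma}\label{lem:expansion}
For every pattern $P$,
\begin{align}
D(P)={}&\sum_{n<m}\gamma_{nm}X_{nm}+2\sum_{\text{\rm forks}}s_is_js_k\,z_i\nonumber\\
&+2\sum_{j\prec i\prec k}s_is_js_k\,(z_j+z_k-z_i),\label{eq:expansion}
\end{align}
where $i$ is the apex in the sum over forks.
\end{lemma}

\begin{proof}
Square \eqref{eq:dev}, multiply by $w_i=z_is_i$, and sum over $i$. A crossing of $i$ and $j$ produces the square terms $w_is_j^2$ and $w_js_i^2$, which gives the first sum. Each unordered pair $\{j,k\}$ of spans crossing $i$ produces $\pm2z_is_is_js_k$, with the minus sign exactly when one is inside $i$ and the other contains $i$. Group these terms by the set $\{i,j,k\}$, which is a fork or a chain. A fork receives one positive term, from its apex. A chain receives a negative term from its middle span and a positive term from each of the other two.
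\end{proof}

For a set $A$ of sources, define its \emph{slack} by
\begin{align}
\sigma(A)=\sum_{n\in A,\,m\notin A}\gamma_{nm}-\beta(A).
\end{align}
The empty set and the full set have zero slack. We call all other sets \emph{proper}. For a vector $\kappa\ge0$ with level sets $A_\ell=\{n:\kappa_n>\ell\}$, we have
\begin{align}
F(\kappa)&:=\sum_{n<m}\gamma_{nm}|\kappa_n-\kappa_m|-\sum_n\beta_n\kappa_n\nonumber\\
&\phantom{:}=\int_0^\infty\sigma(A_\ell)\,d\ell.\label{eq:level}
\end{align}

\begin{theorem}\label{thm:lower}
Under the triangle condition, every pattern $P$ satisfies
\begin{align}
J(P)-\JRR\ge\frac{F(K_1,\ldots,K_N)}{2\tau(P)}\ge\min_{A\ne\emptyset}\frac{\sigma(A)}{2s(A)}.
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:triangle}, all fork and chain terms in \eqref{eq:expansion} are nonnegative. The first inequality then follows from \eqref{eq:excess} and $X_{nm}\ge|K_n-K_m|$. The second follows from \eqref{eq:level} and $\tau(P)=\int_0^\infty s(A_\ell)\,d\ell$.
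\end{proof}

\section{Optimality Region of Round Robin}\label{sec:region}
We first construct, for each proper set $A$, a pattern in which every source of $A$ overtakes every source outside $A$ once, and no span takes part in two crossings.

Let $a=|A|$, $b=N-a$ and $R=\max(a,b-1)$. Label the integer multiples of $1/(a(R+1))$ on the real line with the sources of $A$ in RR order. Label the integer multiples of $1/(bR)$ with the other sources in RR order, and shift this second family slightly to the right so that no two points coincide. The labels of the points in $[0,1)$, read from left to right, form the pattern $P^A$. It lists each source of $A$ exactly $R+1$ times and each other source $R$ times.

\begin{lemma}\label{lem:pattern}
For any system and any proper set $A$, the pattern $P^A$ has size $NR+a\le N^2-1$, and
\begin{align}
J(P^A)=\JRR+\frac{\sigma(A)}{2\,(RT+s(A))}.\label{eq:PA}
\end{align}
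\end{lemma}

\begin{proof}
The size bound holds since $a,R\le N-1$. Each family follows an RR order, so there are no crossings within a family.

A span of a source in $A$ is a real interval of length $1/(R+1)$. Since $b-1\le bR/(R+1)<b$, it contains $b-1$ or $b$ consecutive points of the second family. It thus misses at most one source and repeats none. A span of a source outside $A$ has length $1/R$. Since $a<a(R+1)/R\le a+1$, it contains $a$ or $a+1$ consecutive points of the first family. It thus misses no source and has at most one repetition.

Hence no span takes part in two crossings, and there are no forks or chains. For $n\in A$ and $m\notin A$, all the $x_{i,m}$ in \eqref{eq:count} are nonpositive, so $X_{nm}=K_n-K_m=1$. Lemmas~\ref{lem:excess} and \ref{lem:expansion} give $E(P^A)=\sigma(A)$, and $\tau(P^A)=RT+s(A)$.
\end{proof}

We say that the \emph{cut condition} holds if $\sigma(A)\ge0$ for all $A$, that is, if
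\begin{align}
\sum_{n\in A}\beta_n\le\sum_{n\in A,\,m\notin A}(w_ns_m^2+w_ms_n^2)\quad\text{for all }A.\label{eq:cut}
\end{align}

\begin{theorem}\label{thm:cut}
For any system, $O(N^3)$ arithmetic operations suffice either to verify the cut condition or to find a pattern of size at most $N^2-1$ that beats RR. Moreover, RR is optimum if and only if the cut condition holds, in each of the following cases:
\begin{enumerate}
\item[(a)] the triangle condition holds;
\item[(b)] $q_n/s_n\le T/6$ for all $n$;
\item[(c)] all sources have the same mean and the same variance.
\end{enumerate}
\end{theorem}

\begin{proof}
Form a network on the sources with undirected capacities $\gamma_{nm}$. Add an origin joined to each node $n$ with capacity $\beta_n^+$, and a sink joined to it with capacity $\beta_n^-$. The cut that places $A$ on the side of the origin has capacity $\sigma(A)+\sum_n\beta_n^+$. A minimum cut, found with $O(N^3)$ operations \cite{gt}, therefore minimizes $\sigma$. If $\sigma(A)<0$, then $P^A$ beats RR by Lemma~\ref{lem:pattern}. This proves the first claim and the necessity of \eqref{eq:cut}.

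Sufficiency in case (a) follows from Theorem~\ref{thm:lower}. In the other two cases, we show that \eqref{eq:cut} implies \eqref{eq:triangle}.

In case (b), apply \eqref{eq:cut} to $\{n\}$ and its complement to get $|\beta_n|\le w_n\sum_ms_m^2+s_n^2$. Let $x=6V/T^2$. Since $\sum_mq_m\le T^2/6$, we have $0\le x\le1$ and $\sum_ms_m^2\le(1-x)T^2/6$. Dividing the bound on $|\beta_n|$ by $s_nT$ and using \eqref{eq:beta},
\begin{align*}
\Big|z_nT-1+\frac x6\Big|\le\frac{1-x}{6}\,z_nT+\frac{s_n^2+v_n}{s_nT}.
\end{align*}
The last term is at most $1/6$, so
\begin{align*}
\frac{5-x}{7-x}\le z_nT\le\frac{7-x}{5+x}.
\end{align*}
The ratio of these two bounds is less than $2$, because $2(25-x^2)-(7-x)^2=1+14x-3x^2>0$. Thus \eqref{eq:triangle} holds.

In case (c), let $s$ be the common mean. Then $\beta_n=s^2N\sum_m(w_n-w_m)$, and hence
\begin{align}
\sigma(A)=s^2\sum_{n\in A,\,m\notin A}\big((N+1)w_m-(N-1)w_n\big).\label{eq:identical}
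\end{align}
For $|A|=a$, the inequality $\sigma(A)\ge0$ is therefore equivalent to
\begin{align}
w(A)\le\frac{a(N+1)}{N^2-N+2a}.\label{eq:weights}
\end{align}
We may assume $N\ge3$ and $w_1\ge\cdots\ge w_N$. Taking $a=1$ and $a=N-2$ gives
\begin{align*}
w_{N-1}+w_N-w_1&\ge\frac{2N-2}{N^2+N-4}-\frac{N+1}{N^2-N+2}\\
&=\frac{N(N-3)^2}{(N^2+N-4)(N^2-N+2)}\ge0,
\end{align*}
which implies \eqref{eq:triangle}.
\end{proof}

Equation \eqref{eq:identical} puts case (c) in a simple form.

\begin{corollary}\label{cor:identical}
Suppose that all service times have the same first two moments. Then RR is optimum if and only if, for every proper set $A$, the average weight in $A$ is at most $\frac{N+1}{N-1}$ times the average weight outside $A$.
\end{corollary}

For $N=2$, condition \eqref{eq:cut} reads $\psi_n\le T(T+s_n)$, $n=1,2$, in terms of the parameters $\psi_n$ of \cite[Sec.~V]{gau}. This agrees with the two-source solution there after its rounding step.

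For deterministic service times, an optimum pattern is also optimum among all non-idling, non-preemptive policies, including age-aware ones. To see this, fix a sample path of such a policy. Let $t$ be a delivery instant, and let $Y$ be the weighted area under the AoI curves on $[0,t]$. Every age, and every interval without a delivery of a given source, is $O(1+\sqrt Y)$ on $[0,t]$. Let $P$ consist of one RR round followed by the transmissions made in $[0,t]$. The added round lasts $T$. After it, the age of a source exceeds its age on the sample path by at most $T$, and only until its next delivery. Hence $(t+T)J(P)\le Y+O(1+\sqrt Y)$, and so $\liminf_{t\to\infty}Y/t\ge\inf_PJ(P)$.

We next identify the pattern that replaces RR when a single inequality in \eqref{eq:cut} is slightly violated.

\begin{theorem}\label{thm:next}
Consider a system that satisfies the strict triangle condition, and in which one proper set $A$ has zero slack and all other proper sets have positive slack. For all weights, means and variances sufficiently close to those of this system, RR is optimum if $\sigma(A)\ge0$, and $P^A$ is optimum if $\sigma(A)\le0$.
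\end{theorem}

\begin{proof}
There are $\mu>0$ and a neighborhood of the given system in which every fork and every chain contributes at least $3\mu$ to \eqref{eq:expansion}. Suppose that span $i$ takes part in $d_i$ crossings. It forms a fork or a chain with each of the $\binom{d_i}{2}\ge(d_i-1)^+$ pairs of spans that cross it, and each triple arises in this way at most three times. The triples therefore contribute at least $\mu\sum_i(d_i-1)^+$. Over the spans of source-$n$, the sum of $d_i-1$ is $\sum_{m\ne n}X_{nm}-K_n$. Hence $E(P)\ge G(K_1,\ldots,K_N)$, where
\begin{align*}
G(\kappa)=F(\kappa)+\mu\sum_n\Big(\sum_m|\kappa_n-\kappa_m|-\kappa_n\Big)^+.
\end{align*}

The orthant $\kappa\ge0$ splits into finitely many polyhedral cones on which $G$ is linear, and these cones do not depend on the system parameters. Let $\mathcal K$ be a finite set of nonzero vectors containing generators of all of them. The minimum of $G(\kappa)/\sum_ns_n\kappa_n$ over nonzero $\kappa\ge0$ is attained in $\mathcal K$. It is nonpositive, since $G$ vanishes at the all-ones vector $\one$.

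For the given system, \eqref{eq:level} shows that $F\ge0$, with equality only if $\kappa=\rho\one+\alpha\one_A$ for some $\rho,\alpha\ge0$, where $\one_A$ is the indicator vector of $A$. For such a vector, the second term of $G$ vanishes exactly when $\alpha b\le\rho+\alpha$ and $\alpha a\le\rho$. Thus $G$ is positive outside the cone
\begin{align}
\mathcal C=\{\rho\one+\alpha\one_A:\ \alpha\ge0,\ \rho\ge R\alpha\}.\label{eq:cone}
\end{align}
By continuity, $G$ remains positive on the finite set $\mathcal K\setminus\mathcal C$ for all nearby systems. For these systems the minimum is therefore attained in $\mathcal C$, where the ratio equals $\alpha\sigma(A)/(\rho T+\alpha s(A))$. It follows that every pattern satisfies
\begin{align*}
J(P)-\JRR\ge\frac{\min(0,\sigma(A))}{2\,(RT+s(A))}.
\end{align*}
This bound is attained by RR or, by \eqref{eq:PA}, by $P^A$.
\end{proof}

The size bound in Theorem~\ref{thm:cut} cannot be lowered.

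\begin{corollary}\label{cor:size}
For every $N\ge2$, there is a system with unit deterministic service times in which RR is not optimum, an optimum pattern has size $N^2-1$, and no smaller pattern beats RR. On this system, IS returns RR whenever $K_{max}<N^2-1$ or $y<N^2-N-1$.
\end{corollary}

\begin{proof}
Let $A=\{1,\ldots,N-1\}$, so that $R=N-1$. Start with weights proportional to $N+1$ on $A$ and to $N-1$ for source-$N$. The strict triangle condition holds. Every summand in \eqref{eq:identical} is nonnegative, and it vanishes only when $m=N$. Thus $A$ is the only proper set without positive slack, its slack is zero, and Theorem~\ref{thm:next} applies.

Consider a pattern $P$ of size less than $N^2-1$. If its counts $K_n$ are all equal, then $E(P)=D(P)\ge0$ for all weights. Otherwise its count vector lies outside \eqref{eq:cone}, since a nonconstant integer vector in $\mathcal C$ has $\alpha\ge1$ and sum at least $NR+N-1=N^2-1$. Then $E(P)>0$ by the proof of Theorem~\ref{thm:next}. There are finitely many such patterns, so these strict inequalities persist when we decrease $w_N$ slightly and renormalize. This change makes $\sigma(A)$ negative, and $P^A$ then beats RR and is optimum. Finally, when IS finds no improvement, it examines only sizes up to $\min(N+y,K_{max})$.
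\end{proof}

\section{Limits of the Cut Criterion}\label{sec:limits}
Without the triangle condition, a chain can have a negative term in \eqref{eq:expansion}. Three crossings are then cheaper together than separately. We first show that this always defeats the cut criterion for some variances.

\begin{theorem}\label{thm:sharp}
For any weights and means that violate the triangle condition, there are variances for which the cut condition holds and RR is not optimum.
\end{theorem}

\begin{proof}
Relabel the sources so that $z_2>z_1+z_3$, and let $U$ be the possibly empty list $4,\ldots,N$. Set $\kappa_1=1$, $\kappa_3=-1$, and $\kappa_n=0$ otherwise. By Lemma~\ref{lem:excess}, we can choose the variances so that
\begin{align*}
\beta_n=\sum_{m\ne n}\gamma_{nm}\operatorname{sgn}(\kappa_n-\kappa_m).
\end{align*}
In $\beta(A)$, the terms with $n,m\in A$ cancel, so \eqref{eq:cut} holds. Also,
\begin{align}
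\sum_n\beta_n\kappa_n=\sum_{n<m}\gamma_{nm}|\kappa_n-\kappa_m|.\label{eq:balance}
\end{align}

We build a pattern by appending entries to a sequence whose last $N$ entries, called the window, list every source once. If the window is $(n_1,\ldots,n_N)$, an $r$-move appends $n_r,\ldots,n_1$, and the new window again lists every source once. The $r$ spans completed by the move are pairwise nested, with that of $n_r$ innermost. Spans completed by a later move both start and end later, so spans from different moves do not cross. Regard the window as a cyclic order. Then $1$-moves rotate it without crossings, and with their help we may reverse any two or three neighbors.

Start from the window $(3,2,1,U)$ and apply a $3$-move, which gives the cyclic order $(1,2,3,U)$. Using $2$-moves, let source-1 overtake each member of $U$ and then source-3, which gives $(2,1,3,U)$. Next let each member of $U$ overtake source-3. This gives $(2,1,U,3)$, which is the initial cyclic order. Finish with at least $N$ further $1$-moves that restore the initial window. The appended entries form a pattern $P$, whose periodic extension is generated by repeating these moves.

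Each pair $n,m$ crosses $|\kappa_n-\kappa_m|$ times, and the inner span always belongs to the source with the larger $\kappa$. By \eqref{eq:count}, $K_n-K_m=\kappa_n-\kappa_m$. There is no fork, and the only chain has source-2 in the middle. Lemmas~\ref{lem:excess} and \ref{lem:expansion} and \eqref{eq:balance} give $E(P)=2s_1s_2s_3(z_1+z_3-z_2)<0$.
\end{proof}

One might hope that a stronger efficient test covers mild violations of \eqref{eq:triangle}. The next theorem rules this out unless P$=$NP.

We use the following form of the unbounded subset sum problem, cf.~\cite{lueker}. Given positive integers $u_1,\ldots,u_r$ and $\theta$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item \emph{Yes:} $\sum_{n\in I}u_n=\theta$ for some $I\subseteq\{1,\ldots,r\}$.
\item \emph{No:} $\sum_nx_nu_n\ne\theta$ for all nonnegative integers $x_n$.
\end{itemize}
Indeed, take an instance $C_1,\ldots,C_r\subseteq\{0,\ldots,3\nu-1\}$ of the NP-complete problem of exact cover by 3-sets \cite{gj}. With $B=\nu+1$, let $u_n=B^{3\nu}+\sum_{e\in C_n}B^e$ and $\theta=\nu B^{3\nu}+\sum_{e<3\nu}B^e$. An exact cover gives a subset with sum $\theta$. Conversely, $\sum_nx_nu_n=\theta$ forces $\sum_nx_n\le\nu$. No carries then occur in base $B$, so every element is covered exactly once.

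\begin{theorem}\label{thm:hard}
Fix a rational $\varepsilon>0$. Given rational weights, means and variances in binary, it is NP-hard to decide whether some pattern beats RR. This remains true when all densities are equal except one, which is $2+\varepsilon$ times the others.
\end{theorem}

\begin{proof}
Given $u_1,\ldots,u_r$ and $\theta$, set
\begin{align*}
\zeta=2+\varepsilon,\quad d=\frac{\zeta\theta}{\varepsilon},\quad M=d+\sum_nu_n,\quad h=\zeta M^3,
\end{align*}
and $Q=d^2-\theta^2+\frac12$. Since $d>\theta\ge1$, we have $0<Q<d^2$. There are $r$ item sources $1,\ldots,r$ and two further sources $L$ and $H$, with
\begin{align*}
s_n&=w_n=u_n,&\beta_n&=h^2u_n\quad(n\le r),\\
s_L&=w_L=d,&\beta_L&=-h^2d-\zeta hQ,\\
s_H&=h,\ \ w_H=\zeta h,&\beta_H&=-\textstyle\sum_{n\ne H}\beta_n.
\end{align*}
Divide the weights and surpluses by the total weight, and choose the variances as in Lemma~\ref{lem:excess}. This yields a valid system in polynomial time. The division multiplies \eqref{eq:excess} by a positive constant, so we calculate with the values displayed above. Then $z_H=\zeta$ and all other densities are $1$.

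\emph{No case.} Let $P$ be any pattern. For a span $i$ of $H$, let $p_i=\sum_{j\prec i}s_j$ and $o_i=\sum_{k\succ i}s_k$. We collect the terms of \eqref{eq:expansion} in which $i$ crosses every other span involved:
\begin{itemize}
\item A crossing of $i$ and $j$ contributes $h^2s_j+\zeta hs_j^2$.
\item Two spans $j,k$ that are both inside $i$, or that both contain $i$, contribute $2\zeta hs_js_k$. This holds for a chain as well as for a fork, because $z_j=z_k$.
\item A chain $j\prec i\prec k$ contributes $-2\varepsilon hs_js_k$.
\end{itemize}
No term is collected twice, since spans of $H$ do not cross each other. The remaining terms are nonnegative, since a chain without $H$ has three equal densities. Hence
\begin{align*}
D(P)\ge\sum_i\big[h^2(p_i+o_i)+\zeta h(p_i^2+o_i^2)-2\varepsilon hp_io_i\big],
\end{align*}
where $i$ ranges over the spans of $H$. Here $p_i+o_i=\sum_{n\le r}u_n|x_{i,n}|+d|x_{i,L}|$. Since the surpluses sum to zero, \eqref{eq:count} gives $\sum_n\beta_nK_n=\sum_i\sum_{n\ne H}\beta_nx_{i,n}$. Therefore $E(P)\ge\sum_ie_i$, where
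\begin{align*}
e_i={}&2h^2\Big(\sum_{n\le r}u_nx_{i,n}^-+d\,x_{i,L}^+\Big)+\zeta hQ\,x_{i,L}\\
&+h\big[\zeta(p_i^2+o_i^2)-2\varepsilon p_io_i\big].
\end{align*}
The last bracket is nonnegative because $\zeta>\varepsilon$. If $x_{i,L}\ge0$, then $e_i\ge0$. If $x_{i,L}=-1$ and $x_{i,n}=-1$ for some item $n$, then $e_i\ge2h^2-\zeta hd^2\ge0$. In the remaining case, $x_{i,L}=-1$, $o_i=d$, and $p_i=\sum_{n\le r}x_{i,n}u_n$ is a nonnegative integer combination of the $u_n$. Using $\varepsilon d=\zeta\theta$, we obtain
\begin{align*}
e_i=\zeta h\Big[(p_i-\theta)^2-\frac12\Big]>0.
\end{align*}
Thus $E(P)\ge0$ for every pattern, and RR is optimum.

\emph{Yes case.} Let $I$ list a set of items with sum $\theta$, and let $I'$ list the other items, each in a fixed order. Consider
\begin{align*}
P=[\,H,I,I',I,\ \ H,L,I',I,\ \ H,I,I',L\,].
\end{align*}
The deviations $g_i-T$ of the spans of each source are
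\begin{align*}
H:&\quad\theta-d,\ \ 0,\ \ 0;\\
L:&\quad M-d,\ \ h+\theta;\\
n\in I:&\quad-(h+d),\ \ 0,\ \ -(M-\theta),\ \ 0;\\
n\in I':&\quad0,\ \ \theta-d,\ \ 0.
\end{align*}
Each source other than $H$ has one nonzero deviation that does not involve $h$. These deviations have magnitude at most $M$, and these sources have total weight $M$. Hence
\begin{align*}
D(P)\le\zeta h(\theta-d)^2+d(h+\theta)^2+\theta(h+d)^2+M^3.
\end{align*}
The counts are $4$ on $I$, $2$ for $L$, and $3$ otherwise, so $\sum_n\beta_nK_n=h^2(\theta+d)+\zeta hQ$. Subtracting, and using $\varepsilon d=\zeta\theta$ and $d+\theta\le M$,
\begin{align*}
E(P)&\le2h\theta(\zeta\theta-\varepsilon d)-\frac{\zeta h}{2}+d\theta(d+\theta)+M^3\\
&\le-\frac{\zeta^2M^3}{2}+2M^3<0.
\end{align*}
Thus $P$ beats RR.
\end{proof}

By Theorem~\ref{thm:cut}(a), the same question is decided in polynomial time when the densities lie within a factor of $2$. Unless P$=$NP, the constant $2$ is therefore the exact threshold.

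\section{Numerical Examples}\label{sec:examples}
All values below are exact and can be checked from \eqref{eq:J}.

\subsection{Unit Service Times}
For $N=4$ we have $\JRR=3$. By \eqref{eq:weights}, RR is optimum exactly when the largest one, two and three weights add up to at most $5/14$, $5/8$ and $5/6$, respectively. The weights $(\frac25,\frac15,\frac15,\frac15)$ violate only the first bound, and
\begin{align*}
P^{\{1\}}=[1,2,3,1,4,2,1,3,4]
\end{align*}
has system AoI $89/30$. The weights $(\frac13,\frac13,\frac16,\frac16)$ violate only the second bound, and
\begin{align*}
P^{\{1,2\}}=[1,3,2,4,1,2,3,1,4,2]
\end{align*}
also has system AoI $89/30$.

For general $N$, a pattern of size $N+1$ that repeats source-$n$ has system AoI at least $1+\frac12(N+1)(1-w_n/2)$. Hence IS with $y=1$ returns RR whenever all weights are at most $2/(N+1)$, as in both examples. In contrast, RR stops being optimum as soon as one weight exceeds $(N+1)/(N^2-N+2)=1/N+O(N^{-2})$.

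\subsection{Heterogeneous Service Times}
Take exponential service times with means $(1,2,3,4)$ and weights $w_n=s_n/10$. The densities are equal, $\beta=(2,2,0,-4)$, $\gamma_{14}=2$ and $\gamma_{24}=4.8$. If $4\in A$, then $\beta(A)\le0$. Otherwise, $\beta(A)\le\sum_{n\in A}\gamma_{n4}$. By Theorem~\ref{thm:cut}(a), no pattern of any size improves on $\JRR=9.5$.

To illustrate Theorem~\ref{thm:sharp}, take three sources with unit means, weights $(\frac15,\frac35,\frac15)$ and variances $(0,\frac{24}5,\frac{12}5)$. Then $\beta=(\frac65,0,-\frac65)$ and the cut condition holds. Nevertheless, the pattern $[1,2,3,1,2,1,3,2,1]$ has system AoI $\JRR-1/45$.

\section{Conclusions}\label{sec:conclusions}
The two-source test for the optimality of RR extends to any number of sources as a cut condition, provided that the densities satisfy the triangle inequality, or every $q_n/s_n$ is at most $T/6$, or the service times have common first two moments. In these cases, patterns of size up to $N^2-1$ are sufficient, and sometimes necessary, to improve on RR. For densities within a factor of $2+\varepsilon$, no polynomial-time test exists unless P$=$NP.

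Two limitations remain. Our results decide whether RR can be improved, but the gain of $P^A$ may be small, and we prove that $P^A$ is optimum only near the boundary described in Theorem~\ref{thm:next}. Also, the reduction in Theorem~\ref{thm:hard} uses exponentially large means and tuned variances. We do not know whether the problem is strongly NP-hard, or whether it is hard for deterministic service times.

\end{document}
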